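\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A short convergence proof of the modified generalized shift-splitting iteration for nonsymmetric saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For saddle point problems with a real, possibly nonsymmetric, positive definite (1,1) block, Huang, Wang, Xu and Cui proved that the modified generalized shift-splitting (MGSSP) iteration converges for all parameters $\alpha\ge0$ and $\beta>0$ if the problem is nonsingular, and semi-converges if it is singular and consistent. We derive both statements from one inequality, which takes a few lines to prove. The error is measured in the norm given by the symmetric part of the preconditioner. In this norm each new error is the midpoint of the old error and a vector that is no longer than it. The proof uses only real vectors, needs no eigenvalue analysis, index computation or matrix decomposition, and does not treat $\alpha=0$ separately.
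\end{abstract}

\section{Introduction}

Discretized incompressible flow, constrained optimization and many other applications \cite{BGL} lead to saddle point problems
\begin{equation}\label{eq:sp}
\cA u=\begin{pmatrix}A&B\\-B^{T}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}
=\begin{pmatrix}f\\-g\end{pmatrix}\equiv b .
\end{equation}
Here $B\in\R^{m\times n}$, and $A\in\R^{m\times m}$ is positive definite, meaning that $x^{T}Ax>0$ for all real $x\ne0$. Symmetry of $A$ is not assumed. The problem is nonsingular when $B$ has full column rank and singular otherwise.

The shift-splitting of Bai, Yin and Su \cite{BYS} was carried over to saddle point problems by Cao, Du and Niu \cite{CDN}. Chen and Ma \cite{CM} and Cao, Li and Yao \cite{CLY} gave the two diagonal blocks different shifts, which yields the generalized shift-splitting (GSS) method, and Huang and Su \cite{HS} proposed a modified one-parameter splitting. Huang, Wang, Xu and Cui \cite{HWXC} combined these ideas in the modified generalized shift-splitting (MGSSP) preconditioner
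\[
\cP=\begin{pmatrix}\alpha I+2A&2B\\-2B^{T}&\beta I\end{pmatrix},\qquad \alpha\ge0,\quad\beta>0 .
\]
Their main result \cite[Theorems 3.1 and 4.1]{HWXC} is that, for all such $\alpha$ and $\beta$, the associated iteration is convergent in the nonsingular case and semi-convergent in the singular case. Their proof rules out several exceptional eigenpairs, reduces the eigenvalue problem to a complex quadratic, and verifies a root criterion. The singular case requires in addition an index computation and a singular value decomposition of $B$.

Shorter spectral arguments are known for related splittings. For the GSS method, Salkuyeh, Masoudi and Hezari \cite{SMH} avoid the quadratic by a fractional linear change of the eigenvalue. Salkuyeh and Rahimian \cite{SR} do the same for singular problems and then check the index separately. Ahmad and Khatun \cite{AK} treat preconditioners $\Sigma+s\cA$ for nonsingular three-by-three block problems by proving that $\Sigma^{-1}\cA$ is positive stable and mapping its spectrum. These arguments assume a positive definite shift, which here would exclude $\alpha=0$.

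Semidefinite shifts are allowed in the theory of degenerate proximal point methods; see Bredies, Chenchene, Lorenz and Naldi \cite{BCLN} and, for a recent treatment that separates the range and the kernel of the shift, Li, Rockafellar and Sun \cite{LRS}. The paper \cite{BCLN} is the closest to ours. The MGSSP iteration is its scheme (2.2) with the operator $u\mapsto2(\cA u-b)$, the shift $\operatorname{diag}(\alpha I,\beta I)$ and relaxation $\frac12$, so the result of \cite{HWXC} can also be deduced from \cite[Corollary 2.10]{BCLN}. That proof works in the seminorm of the shift, which does not see $x$ when $\alpha=0$. It therefore goes on to bound an auxiliary sequence by a Lipschitz estimate, to prove its convergence by Opial's argument, and to return to the iterates through a summable recursion.

In this paper we use the quadratic form of $\cP$ itself in place of that of the shift. It is positive definite for all $\alpha\ge0$ and $\beta>0$, and we show that the iteration satisfies the usual descent inequality in the resulting norm. The additional steps of \cite{BCLN} then disappear, as does all the spectral work of \cite{HWXC,SMH,SR,AK}. The ingredients are classical. Averaging a nonexpansive map with the identity is due to Krasnosel'skii \cite{Kr}, and the last step is the standard argument for Fej\'er monotone sequences \cite[Chapter 5]{BC}. The symmetric part of a nonsymmetric matrix was used as an inner product by Widlund \cite{Wi}, and a proximal metric enlarged by the monotonicity of the operator occurs in Valkonen \cite{Va}. Our contribution is the short proof obtained by applying this choice of norm to the MGSSP iteration. None of the cited results is used in it.

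Section 2 recalls the method and introduces the norm. Sections 3 and 4 prove convergence and semi-convergence, respectively. Section 5, which is not needed for these proofs, locates the spectrum of the preconditioned matrix, and Section 6 concludes.

Throughout, $A$ is positive definite, $\alpha\ge0$ and $\beta>0$, and $B$ has arbitrary rank unless stated otherwise. We write $\rho(\cdot)$ for the spectral radius and $(\cdot)^{*}$ for the conjugate transpose.

\section{The MGSSP iteration method and its norm}

Put
\[
\Omega=\begin{pmatrix}\alpha I&0\\0&\beta I\end{pmatrix},\qquad
\cP=\Omega+2\cA,\qquad \cQ=\Omega+\cA ,
\]
so that $\cP-\cQ=\cA$ and $2\cQ-\cP=\Omega$.

\medskip\noindent
\textbf{The MGSSP iteration method \cite{HWXC}.} Starting from any $u^{(0)}\in\R^{m+n}$, solve
\begin{equation}\label{eq:it}
\cP u^{(k+1)}=\cQ u^{(k)}+b,\qquad k=0,1,2,\dots .
\end{equation}

The next lemma shows that this is well defined. The iteration matrix is $\cT=\cP^{-1}\cQ$.

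\begin{lemma}\label{lem:norm}
The matrix $\cP$ is nonsingular, $\|v\|:=(v^{T}\cP v)^{1/2}$ is an inner product norm on $\R^{m+n}$, and $v^{T}\Omega v\le\|v\|^{2}$ for all $v\in\R^{m+n}$.
\end{lemma}

\begin{proof}
For $v=(x^{T},y^{T})^{T}$ the terms with $B$ cancel in $v^{T}\cA v$, which equals $x^{T}Ax$. Hence
\[
v^{T}\cP v=v^{T}\Omega v+2x^{T}Ax .
\]
Both terms on the right are nonnegative. The first is positive if $y\neq0$, and the second if $x\ne0$. So $\cP$ is positive definite, hence nonsingular, and $\frac12(\cP+\cP^{T})$ defines the inner product.
\end{proof}

\section{Convergence of the MGSSP iteration method for nonsingular saddle point problems}

The following lemma makes no assumption on the rank of $B$, and it serves for the singular case as well.

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:sp} is consistent. Then every solution $u_\star$ satisfies
\begin{equation}\label{eq:key}
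\|u^{(k+1)}-u_\star\|^{2}+\|u^{(k+1)}-u^{(k)}\|^{2}\le\|u^{(k)}-u_\star\|^{2},\qquad k\ge0,
\end{equation}
and $\cA u^{(k)}\to b$.
\end{lemma}

\begin{proof}
Let $e=u^{(k)}-u_\star$. The next error is $\cT e=\frac12(w+e)$, where $w=\cP^{-1}(2\cQ-\cP)e=\cP^{-1}\Omega e$. Since $w^{T}\Omega e=w^{T}\cP w=\|w\|^{2}$, Lemma \ref{lem:norm} gives
\[
0\le(e-w)^{T}\Omega(e-w)=e^{T}\Omega e-2\|w\|^{2}+w^{T}\Omega w\le\|e\|^{2}-\|w\|^{2}.
\]
By the parallelogram law,
\[
\Bigl\|\frac{w+e}{2}\Bigr\|^{2}+\Bigl\|\frac{w-e}{2}\Bigr\|^{2}=\frac{\|w\|^{2}+\|e\|^{2}}{2}\le\|e\|^{2},
\]
which is \eqref{eq:key}. Summing over $k$ gives $\sum_k\|u^{(k+1)}-u^{(k)}\|^{2}<\infty$, and therefore
\[
b-\cA u^{(k)}=\cP(u^{(k+1)}-u^{(k)})\to0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:conv}
Let $A$ be positive definite and let $B$ have full column rank. For all $\alpha\ge0$ and $\beta>0$ and every initial guess, the MGSSP iteration converges to the unique solution of \eqref{eq:sp}.
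\end{theorem}

\begin{proof}
If $\cA v=0$ with $v=(x^{T},y^{T})^{T}$, then $x^{T}Ax=v^{T}\cA v=0$, so $x=0$, $By=0$ and $y=0$. Thus $\cA$ is nonsingular, and $u^{(k)}\to\cA^{-1}b$ by Lemma \ref{lem:key}.
\end{proof}

\section{Semi-convergence of the MGSSP iteration method for singular saddle point problems}

For a singular problem, the iteration is called \emph{semi-convergent} if, whenever \eqref{eq:sp} is consistent, it converges to a solution from every initial guess. We verify this definition directly.

\begin{theorem}\label{thm:semi}
Let $A$ be positive definite, let $B$ have any rank, and let \eqref{eq:sp} be consistent. For all $\alpha\ge0$ and $\beta>0$ and every initial guess, the MGSSP iteration converges to a solution of \eqref{eq:sp}. In particular, it is semi-convergent when $B$ is rank deficient.
\end{theorem}

\begin{proof}
By \eqref{eq:key} the iterates are bounded, so a subsequence converges to some $\bar u$. Since $\cA u^{(k)}\to b$, the point $\bar u$ is a solution, and we may take $u_\star=\bar u$ in \eqref{eq:key}. Then $\|u^{(k)}-\bar u\|$ is nonincreasing and tends to zero along a subsequence, so it tends to zero.
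\end{proof}

This completes the proof of Theorems 3.1 and 4.1 of \cite{HWXC}.

\begin{remark}
The spectral conditions verified in \cite{HWXC} now come out as consequences. Theorem \ref{thm:semi} with $b=0$ says that the powers $\cT^{k}$ converge. Hence every eigenvalue $\lambda\ne1$ of $\cT$ has $|\lambda|<1$. Also, $(I-\cT)^{2}v=0$ implies $\cT^{k}v=v-k(I-\cT)v$, which forces $(I-\cT)v=0$. So $I-\cT$ and $(I-\cT)^{2}$ have the same rank. When $B$ has full column rank, Theorem \ref{thm:conv} gives $\cT^{k}\to0$, that is, $\rho(\cT)<1$.
\end{remark}

\begin{remark}\label{rem:general}
The block structure enters the proof of Theorem \ref{thm:semi} only through Lemma \ref{lem:norm}. The same proof thus applies to \eqref{eq:it} for any consistent real system $\cA u=b$ and any symmetric $\Omega$, provided that $\Omega$ and $\cA+\cA^{T}$ are positive semidefinite and their sum is positive definite. For example, the zero block in \eqref{eq:sp} may be replaced by a positive semidefinite matrix.
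\end{remark}

\section{Spectral analysis of the MGSSP preconditioned matrix}

In \cite[Remark 5.1]{HWXC} the eigenvalues of $\cP^{-1}\cA$ are enclosed in the disc with center $\frac12$ and radius $\frac12$. Lemma \ref{lem:norm} gives a disc of half that radius. For $\alpha>0$ this is a rescaled form of the known enclosure for the GSS preconditioner; see \cite[Section 4]{SR}.

\begin{theorem}\label{thm:disc}
Let $A$ be positive definite, $B$ be of any rank, $\alpha\ge0$ and $\beta>0$. Then every eigenvalue $\theta$ of $\cP^{-1}\cA$ satisfies $|\theta-\frac14|\le\frac14$.
\end{theorem}

\begin{proof}
Let $\cA v=\theta\cP v$ with $0\ne v\in\mathbb{C}^{m+n}$. Then $\Omega v=\mu\cP v$, where $\mu=1-2\theta$. Put $\omega=v^{*}\Omega v$ and $p=v^{*}\cP v$. Applying Lemma \ref{lem:norm} to the real and imaginary parts of $v$ gives $\operatorname{Re}p>0$ and $0\le\omega\le\operatorname{Re}p$. Hence $\mu=\omega/p$ and
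\[
|\mu|^{2}=\frac{\omega^{2}}{|p|^{2}}\le\frac{\omega\operatorname{Re}p}{|p|^{2}}=\operatorname{Re}\mu .
\]
This says that $|\mu-\frac12|\le\frac12$, which is the assertion.
\end{proof}

\begin{remark}
Since $\cT=I-\cP^{-1}\cA$, every eigenvalue of $\cT$ has modulus at least $\frac12$. No choice of $\alpha\ge0$ and $\beta>0$ can therefore bring the asymptotic convergence factor of the stationary iteration below $\frac12$.
\end{remark}

\section{Conclusions}

For a positive definite (1,1) block and all $\alpha\ge0$ and $\beta>0$, the convergence of the MGSSP iteration for nonsingular problems and its semi-convergence for consistent singular problems both follow from inequality \eqref{eq:key}. Once the error is measured by the quadratic form of the preconditioner, that inequality needs only the expansion of one square and the parallelogram law. The method itself is unchanged, and we refer to \cite{HWXC} for its implementation, further spectral estimates and numerical experiments.

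\end{document}
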